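\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dS}{\delta S}
\newcommand{\cell}{\mathcal C}
\newcommand{\G}{\mathcal G}

\begin{document}
\title[The heat kernel of the infinite Dyson Brownian motion]{The heat kernel of the infinite Dyson Brownian motion: sharp homogenization and Gaussian fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given the eigenvalue trajectories, the mean squared overlaps between the eigenvectors of a matrix $A$ and those of its Brownian perturbation are the transition probabilities of a random walk. For times of order $1/N$ and a locally equidistant spectrum of $A$, we prove the conjecture of Allez, Bun and Bouchaud that they converge to the heat kernel $v_n(t)$ of the walk with rates $(x_i-x_j)^{-2}$ on the infinite Dyson Brownian motion. We then determine the fluctuations of this random kernel as $t\to\infty$, for every $\beta\ge1$ and for initial configurations with optimal rigidity, such as the lattice and the $\mathrm{Sine}_\beta$ process. The deviation from the Cauchy kernel is given by an explicit Wiener integral. For $|n|$ of order $t$ it has the exact order $t^{-2}\sqrt{\log t}$ and is logarithmically correlated. On the diagonal the logarithm disappears: from the lattice, $1/v_0(t)-\pi^2t$ converges to a Gaussian variable with mean $2/\beta-1$ and variance $1/\beta$. We also prove a Lipschitz estimate for the kernel with no loss in the rate. For the lattice and for $\mathrm{Sine}_\beta$ we compute the mean kernel to second order.
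\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a deterministic $N\times N$ matrix, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with eigenvalues $a_1<\dots<a_N$. Set
\[
X_\tau=A+H_\tau ,
\]
where $H$ is a matrix Brownian motion of the same symmetry class, with variance $\tau/N$ off the diagonal and $2\tau/(\beta N)$ on it. Write $\lambda_i(\tau)$ and $|\psi_i^\tau\rangle$ for the ordered eigenvalues and the eigenvectors of $X_\tau$. Let $u_{i|j}(\tau)$ be the conditional expectation of $|\langle\psi_i^\tau|\psi_j^0\rangle|^2$ given the eigenvalue trajectories. It solves the closed equation \cite{WW,BY,ABB}
\begin{equation}\label{overlap}
\partial_\tau u_{i|j}=\frac1N\sum_{k\ne i}\frac{u_{k|j}-u_{i|j}}{(\lambda_k-\lambda_i)^2},\qquad u_{i|j}(0)=\delta_{ij}.
\end{equation}
Bulk eigenvectors start to mix at times of order $1/N$. On this scale one is led to the infinite system
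\begin{align}
dx_i&=\sqrt{2/\beta}\,dB_i+\sum_{j\neq i}\frac{dt}{x_i-x_j},\qquad i\in\Z,\label{dbm}\\
\partial_tv_i&=\sum_{j\ne i}\frac{v_j-v_i}{(x_j-x_i)^2},\qquad v_i(0)=\delta_{i0},\label{heat}
\end{align}
which makes sense for every $\beta\ge1$. Sums that do not converge absolutely are symmetric principal values.

Allez, Bun and Bouchaud \cite[Section 3.1]{ABB} raised three problems about this crossover regime. They conjectured that the solution of \eqref{overlap} converges to that of \eqref{heat}. They asked for the fluctuations of the random heat kernel $v_n(t)$. They also asked for its mean when the particles start from the $\mathrm{Sine}_\beta$ process. With the particles frozen on the lattice they solved \eqref{heat} exactly, and recovered for large $t$ the Cauchy profile of Wilkinson and Walker \cite{WW},
\[
P_t(x)=\frac{t}{x^2+\pi^2t^2}=\frac1\pi\Im\frac1{x-\ii\pi t}.
\]

Equation \eqref{heat} is also the linearization of \eqref{dbm}, and for this reason it underlies the dynamical proofs of universality. Erd\H os and Yau \cite{EY} deduced gap universality from the H\"older regularity of its solutions. Bourgade, Erd\H os, Yau and Yin \cite{BEYY} and Landon, Sosoe and Yau \cite{LSY} proved homogenization with a small polynomial rate and obtained fixed energy universality. Benigni \cite{Ben} proved the Cauchy variance profile for eigenvectors at mesoscopic times. The closest work to ours is that of Bourgade \cite{Bou}, who proved relaxation at the optimal rate up to a factor $N^\varepsilon$. These results concern finite systems and bound the homogenization error from above. To our knowledge, neither the exact order of the error of the kernel nor its law was known.

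We determine both for the infinite system, under the following assumption. Put
\[
S(z,t)=\sum_j\frac1{x_j(t)-z},\qquad \dS=S-\ii\pi\qquad(\Im z>0),
\]
and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable.

\begin{hypothesis}\label{hyp}
We have $\beta\ge1$. The initial configuration is strictly increasing and independent of the $B_i$, and $x_0(0)=0$. For all $p<\infty$, $k\in\Z$ and $\Im z\ge1$,
\[
\|x_k(0)-k\|_p\le C_p\log(2+|k|),\qquad \|\dS(z,0)\|_p\le C_p/\Im z .
\]
\end{hypothesis}

This holds for the lattice $x_k(0)=k$ and for its bounded ordered perturbations fixing $0$. It also holds for the $\mathrm{Sine}_\beta$ process of unit density seen from one of its points, that is, under its Palm measure (Appendix \ref{app-sine}).

The paper is organized as follows. Section \ref{sec-traj} collects the facts we need about the particles. It also proves the convergence conjecture, for $\beta=1,2$ and a locally equidistant spectrum of $A$ (Theorem \ref{th-cross}). In Section \ref{sec-hom} we show that the kernel differs from the Cauchy kernel by at most $(t+|n|)^{-2+\varepsilon}$ in every $L^p$ (Theorem \ref{th-hom}).

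Section \ref{sec-fluct} contains the main result, Theorem \ref{th-main}, which expands $v_n(t)$ in terms of an explicit Wiener integral. For the lattice it gives, as $t\to\infty$,
\begin{align*}
\frac{v_n(t)-P_t(n)}{P_t'(n)\sqrt{\log t}}&\Longrightarrow\mathcal N\Big(0,\frac3{\beta\pi^2}\Big)\qquad\text{if } n/t\to\xi\in\R\setminus\{0\},\\
\frac1{v_0(t)}-\pi^2t&\Longrightarrow\mathcal N\Big(\frac2\beta-1,\frac1\beta\Big).
\end{align*}
Theorem \ref{th-clt} gives the joint laws and the versions for general initial data. On the way we prove a Lipschitz estimate with no loss in the rate (Theorem \ref{th-lip}). For the lattice and for $\mathrm{Sine}_\beta$, Theorem \ref{th-mean} gives
\[
\E v_n(t)=P_t(n)+\Big(\frac1\beta-\frac12\Big)tP_t''(n)+O(t^{-2-1/11}),\qquad |n|\le t^2 .
\]
This answers the third question of \cite{ABB} asymptotically, though not at finite $t$. In all statements about matrices, the limit $N\to\infty$ is taken before $t\to\infty$. Section \ref{sec-concl} lists what remains open, and the appendices contain the more routine proofs.

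Several tools are borrowed. The equation for the local resolvent is that of \cite{ABB}. Its study along characteristics follows \cite{HL,vSW,Bou}. The splitting into short and long jumps, combined with a maximum principle, comes from \cite{BY,Bou}, and \cite{Bou} also uses a bootstrap. Correctors and pointwise two-scale expansions are standard for uniformly elliptic equations \cite{AKM,GM}. Two steps are new here. The first is an identity that squares the exponent of the error. The second is a recursion over scales that identifies the corrector up to a bounded error.

\section{Particle trajectories and the crossover limit}\label{sec-traj}

\subsection{The infinite system and its heat kernel}
Throughout, $\sigma=\sqrt{2/\beta}$ and $\nu=1/\beta-1/2$. Primes denote derivatives in the space variable or in $z$. A solution of \eqref{dbm} is a family of continuous paths, adapted to a filtration $(\mathcal F_t)$, which never meet and satisfy
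\begin{equation}\label{growth}
\sup_{s\le t}\sup_k\frac{|x_k(s)-k|}{(1+|k|)^{1/4}}<\infty\quad\text{a.s., for every }t.
\end{equation}
We use three results of Tsai \cite{Ts}, valid for $\beta\ge1$; see \cite{AL} for recent extensions.
\begin{itemize}
\item A strong solution exists if \eqref{growth} holds at time $0$. This is the case under Hypothesis \ref{hyp}, by the Borel--Cantelli lemma.
\item If the Ces\`aro averages of the squared gaps are bounded initially, they stay bounded locally uniformly in time. The solution is then pathwise unique among solutions with this property.
\item The finite systems started from $\{-N,\dots,N\}$ converge in law to the solution started from $\Z$, coordinatewise and locally uniformly in time.
\end{itemize}

Given the paths, consider the minimal jump process on $\Z$ with rates $(x_i(u)-x_j(u))^{-2}$ at time $u$. Let $V_{nk}(s,t)$ be the probability that it is at $n$ at time $t$ when started from $k$ at time $s$. This is the increasing limit of the kernels killed outside finite sets. It satisfies the Chapman--Kolmogorov identity, and it solves the equation in \eqref{heat} in the variables $(n,t)$. The heat kernel is $v_n(t)=V_{n0}(0,t)$. For an $\mathcal F_s$-measurable index $k$, the local resolvent is
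\[
U(z,t)=\sum_j\frac{V_{jk}(s,t)}{x_j(t)-z}.
\]
A \emph{characteristic} is a line $z_u=z_0-\ii\pi u$, as long as it stays in the upper half plane.

\begin{lemma}\label{lem-eq}
Almost surely $\sum_nV_{nk}(s,t)=\sum_kV_{nk}(s,t)=1$. Along a characteristic, both $(F,q_j)=(U,V_{jk})$ and $(F,q_j)=(S,1)$ satisfy
\begin{equation}\label{spde}
d\big[F(z_u,u)\big]=\big(\dS\,F'+\nu F''\big)(z_u,u)\,du-\sigma\sum_j\frac{q_j\,dB_j}{(x_j-z_u)^2}.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app-eq}.

\subsection{Rigidity}\label{sec-rig}
For a random variable $X$ and a deterministic $\varphi$, we write $X=O(\varphi)$ if $\|X\|_p\le C_p\varphi$ for every $p$. The letter $\varepsilon$ denotes an arbitrary positive number. Constants depend only on $p$, $\varepsilon$, $\beta$ and the constants in Hypothesis \ref{hyp}. Define the displacement field and its harmonic extension by
\[
D(x,t)=x-\tfrac12-\max\{j:x_j(t)\le x\},\qquad
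\Theta(z,t)=\frac1\pi\int D(x,t)\,\Im\frac{1}{x-z}\,dx .
\]

\begin{lemma}\label{lem-rig}
Under Hypothesis \ref{hyp}, the following hold uniformly in $y\in\R$, $t\ge0$ and $\eta\ge1$.

\emph{(a)} For every $m$, with probability at least $1-C_m\eta^{-m}$, we have $|\dS(z,s)|\le(\Im z)^{-1/2}$ on
\[
\mathcal D=\{(z,s):0\le s\le t,\ \Im z\ge\eta,\ |\Re z-y|+t-s\le\Im z\}.
\]

\emph{(b)} We have $\partial_z^m\dS(y+\ii\eta,t)=O(\eta^{-1-m})$ for $m=0,1,2$. Along a characteristic, if $s\le t$ and $\Im z_t=\eta$, then
\begin{equation}\label{linS}
\dS(z_t,t)=\dS(z_s,s)-\sigma\int_s^t\sum_j\frac{dB_j}{(x_j-z_u)^2}+O(\eta^{-2}).
\end{equation}

\emph{(c)} For an interval $J$, both $\int_J\dS(x+\ii\eta,t)\,dx$ and $\#\{j:x_j(t)\in J\}-|J|$ are $O(\log(2+|J|))$.

\emph{(d)} We have $x_n(t)-n=O(\log(2+t+|n|))$ and
\begin{equation}\label{linD}
D(y,t)=\Theta(y+\ii\pi(t+1),0)+\sigma\int_0^t\sum_jP_{t+1-u}(x_j-y)\,dB_j+O(1).
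\end{equation}
\end{lemma}

The proof is in Appendix \ref{app-rig}. The logarithmic fluctuations of a tagged particle, visible in \eqref{linD}, go back to Spohn \cite{Sp}; see also \cite{OS}.

We use two bookkeeping devices. First, let
\[
\cell_t(y)=\{j:|x_j(t)-y|\le1\}
\]
be the \emph{cell} at $y$. Its cardinality is $O(1)$. We say that $X_j=O(\varphi(x_j))$ \emph{cellwise} if $\max_{j\in\cell_t(m)}|X_j|=O(\varphi(m))$ for all $m\in\Z$. A maximum over an empty cell is zero. By the H\"older and Minkowski inequalities, such bounds can be multiplied, and they imply $\sum_j|X_j|=O(\sum_m\varphi(m))$. Stochastic integrals are then bounded by the Burkholder--Davis--Gundy (BDG) inequality.

Second, let $\ell\ge1$ and $\kappa\ge0$, and let $Y$ be a random integer with $Y-y_0=O(\ell)$. Then
\begin{equation}\label{select}
X_y=O\big((\ell+|y-y_0|)^\kappa\big)\ \text{ for all }y\in\Z\quad\Longrightarrow\quad X_Y=O(\ell^{\kappa+\varepsilon}).
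\end{equation}
Indeed, the $p$-th moments of $|X_y|(\ell+|y-y_0|)^{-\kappa-\varepsilon}$ are summable in $y$ for $p>1/\varepsilon$, so the supremum over $y$ is $O(1)$. With $Y=\lfloor x_n(t)\rfloor$, this transfers estimates from cells to labelled particles.

\subsection{Convergence of the overlaps}
Fix indices $j=j_N$ and a number $\rho>0$, and put $a_k^N=N\rho\,(a_{j+k}-a_j)$. We call the spectrum \emph{locally equidistant} if
\begin{equation}\label{equi}
\sum_{k\in\Z}\Big|\frac1{a_k^N-\ii}-\frac1{k-\ii}\Big|^2\longrightarrow0,
\end{equation}
where the first fraction is zero when $j+k\notin[1,N]$. This covers the setting of \cite{ABB}. There the $a_k$ are, apart from finitely many spikes, the quantiles of a density that is continuous and equal to $\rho$ at $\lim a_j$. Then $a_k^N\to k$ and $|a^N_k|\ge c|k|$, and \eqref{equi} follows by dominated convergence.

\begin{theorem}\label{th-cross}
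Let $\beta\in\{1,2\}$ and assume \eqref{equi}. For every $T$, the process $\big(u_{j+n|j}(t/(N\rho^2))\big)_{n\in\Z}$ converges in law in $C([0,T],\ell^1(\Z))$ to the heat kernel $(v_n(t))_{n\in\Z}$ of the system started from the lattice.
\end{theorem}

\begin{proof}
We may take $A$ diagonal. The rescaled matrix is $Y^N_t=\operatorname{diag}(a^N)+\mathsf B_t$, where $\mathsf B$ is one infinite matrix Brownian motion of off-diagonal variance $t$, restricted to the relevant indices. Let $\tilde Y^N$ be the same construction with source $\operatorname{diag}(-N,\dots,N)$. Denote their eigenvalues by $x^N_k$ and $\tilde x^N_k$.

For either matrix, solve $\dot z=-\operatorname{Tr}(Y_t-z)^{-1}$ with $z_0=\ii\eta$. Extend $G_t=(Y_t-z_t)^{-1}$ by zero to $\ell^2(\Z)$. It\^o's formula gives
\[
dG=-G\,d\mathsf B\,G+2\nu G^3dt,\qquad \Im\dot z=-\|G\|_{\rm HS}^2\,\Im z .
\]
The bracket of $G_1\,d\mathsf B\,G_2$ in Hilbert--Schmidt norm is at most $2\|G_1\|_{\rm HS}^2\|G_2\|_{\rm HS}^2\,dt$. So the equation for $G$ does not involve $N$, and its coefficients are Lipschitz on the unit Hilbert--Schmidt ball.

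Truncate the coefficients outside that ball. By the BDG and Gronwall inequalities, two solutions satisfy
\[
\E\sup_{t\le T}\|G_t-\hat G_t\|^2_{\rm HS}\le C_T\|G_0-\hat G_0\|_{\rm HS}^2 .
\]
By \eqref{equi}, $G^N$ and $\tilde G^N$ therefore converge to the same limit $G$. Taking $\hat G=0$ shows that $\sup_t\|G_t\|_{\rm HS}\le1/2$ outside an event of probability $C_T/\eta$. We discard that event, so that the truncation is inactive with probability tending to one, and we let $\eta\to\infty$ at the end.

The trace of $\tilde G^N$ has bounded initial value, drift and bracket, so the paths $\tilde z^N$ are tight. By Tsai's convergence theorem and Skorokhod's representation, we may assume along a subsequence that $G^N$, $\tilde G^N$, $\tilde z^N$ and all the $\tilde x_k^N$ converge uniformly and almost surely. The nonzero eigenvalues of $G_t$ are then the simple eigenvalues $(x_k(t)-z_t)^{-1}$, where $z=\lim\tilde z^N$. Each is approximated uniformly in $t$ by exactly one eigenvalue of $G^N_t$, which by continuity keeps its initial label.

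Hence $x_k^N-z^N\to x_k-z$ uniformly. Since also $\|G^N\|_{\rm HS}\to\|G\|_{\rm HS}$ uniformly, the tails of $\sum_k|x_k^N-z^N|^{-2}$ are uniformly small. Thus each jump rate, and the total rate out of each site, converges uniformly on $[0,T]$.

It follows that the kernels killed outside $[-K,K]$ converge. They lie below the full kernels, which have mass one. By Lemma \ref{lem-eq}, the mass at time $T$ of the limiting killed kernel tends to one as $K\to\infty$. This gives uniform convergence in $\ell^1$.
\end{proof}

\section{Homogenization}\label{sec-hom}

From now on we work with the infinite system under Hypothesis \ref{hyp}. For $0\le s\le t$ and $x,y\in\R$, put
\[
\Lambda=t-s+|y-x|,\qquad
\Delta=\max_{k\in\cell_s(x),\ n\in\cell_t(y)}\big|V_{nk}(s,t)-P_{t-s}(y-x)\big| .
\]

\begin{theorem}\label{th-hom}
Under Hypothesis \ref{hyp}, $\Delta=O(\Lambda^{-2+\varepsilon})$ uniformly for $\Lambda\ge1$. Moreover, $v_n(t)-P_t(n)=O((t+|n|)^{-2+\varepsilon})$ for $t\ge1$ and $n\in\Z$.
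\end{theorem}

The second statement follows from the first by Lemma \ref{lem-rig}(d) and \eqref{select}.

Until the end of Section \ref{sec-corr} we use only Lemma \ref{lem-eq} and parts (a)--(c) of Lemma \ref{lem-rig}. These are uniform in space and time, so we translate to $s=x=0$. We fix an $\mathcal F_0$-measurable $k\in\cell_0(0)$ and work on the event that it exists. We write $a=x_k(0)$ and $v_j(u)=V_{jk}(0,u)$. A bound that holds for every such $k$ also holds for the maximum over the cell, because the cardinality of the cell has all moments.

\subsection{A first estimate}

\begin{lemma}\label{lem-first}
For $\Lambda\ge1$ we have $\Delta=O((1+t-s)\Lambda^{-11/5})$.
\end{lemma}

\begin{proof}
Since $\Delta$ is bounded, we may take $\Lambda$ large. It suffices to prove the bound outside an event of probability $C_m\Lambda^{-m}$, for every $m$. In this proof $O$ denotes a deterministic bound. Set
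\begin{gather*}
\eta=\Lambda^{1/2},\qquad \ell=\Lambda^{5/8},\qquad L=\Lambda^{3/4},\qquad \delta=\Lambda^{-1/5},\\
t_0=(t-L)_+,\qquad \Lambda_*^2=y^2+\pi^2t^2 .
\end{gather*}

\emph{Local averages.} We claim that, outside such an event,
\begin{equation}\label{good}
|\dS(y'+\ii\eta,u)|\le\delta,\qquad \Im U(y'+\ii\eta,u)=(1+O(\delta))\frac{\eta+\pi u}{\Lambda_*^2}
\end{equation}
for all $t_0\le u\le t$ and $|y'-y|\le L$. The first bound follows from Lemma \ref{lem-rig}(a) and a union bound.

For the second, follow a characteristic, of height $\eta_u\ge\eta$. Since $v_j\ge0$,
\[
|U'|\le\frac{\Im U}{\eta_u},\qquad |U''|\le\frac{2\Im U}{\eta_u^2},\qquad \sum_j\frac{v_j^2}{|x_j-z_u|^{4}}\le\Big(\frac{\Im U}{\eta_u}\Big)^2 .
\]
By \eqref{spde}, $\log\Im U$ has drift $O(|\dS|/\eta_u+\eta_u^{-2})$ and a martingale part of total bracket $O(1/\eta)$. The drift integrates to $O(\eta^{-1/2})$ by Lemma \ref{lem-rig}(a). The martingale exceeds $\delta$ with probability at most $2e^{-c\eta\delta^2}$. Take a union bound over starting points in a unit grid, and interpolate with $|\nabla\log\Im U|\le1/\eta$. Since $U(z,0)=(a-z)^{-1}$ and $L/\Lambda\le\delta$, this proves \eqref{good}.

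\emph{Barriers.} Let $T$ be the first time after $t_0$ at which \eqref{good} fails. Split $d^{-2}=g_0(d)+g_1(d)$, where
\[
g_0(d)=\Big(\frac1{d^2}-\frac1{d^2+\eta^2}\Big)\mathbf 1_{|d|\le\ell},\qquad\text{so that}\qquad g_1(d)=\frac{1+O(\eta^2/\ell^2)}{d^2+\eta^2}.
\]
Let $\mathcal L_0$ be the jump generator with rates $g_0(x_j-x_i)$. For $t_0\le u<T$ and $|x_i-y|\le L$, \eqref{good} gives
\[
\partial_uv_i=(\mathcal L_0v)_i+(1+O(\delta))\frac{1+\pi u/\eta}{\Lambda_*^2}-(1+O(\delta))\frac\pi\eta v_i .
\]
Put $b_\pm=(1\pm C_1\delta)u/\Lambda_*^2$. If $C_1$ is large enough, both $q_i=(v_i-b_+)_+$ and $q_i=(b_--v_i)_+$ satisfy in this region
\begin{equation}\label{kato}
\partial_uq_i\le(\mathcal L_0q)_i-3q_i/\eta,\qquad 0\le q_i\le1 .
\end{equation}

\emph{Localization.} Let $\phi\ge0$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put
\[
f(x)=\phi\Big(\frac{x-y}L\Big)\exp\Big(-\sqrt{1+(x-y)^2/\ell^2}\Big),\qquad Z=\sum_iq_if(x_i).
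\]
Write $d_j=x_j-x_i$. In the region where \eqref{kato} holds,
\begin{align*}
\sum_{j\ne i}g_0(d_j)d_j^2&\le\eta\,\Im S(x_i+\ii\eta)=O(\eta),\\
\sum_{j\neq i}\Big(g_0(d_j)d_j-\frac1{d_j}\Big)&=-\Re S(x_i+\ii\eta)+O\big(\Im S(x_i+\ii\eta)\big)=O(1).
\end{align*}
The second line says that the singular part of the drift in \eqref{dbm} cancels against the short jumps. For $|x'-x|\le\ell$ we have
\[
\ell|f'(x')|+\ell^2|f''(x')|\le Cf(x)+Ce^{-L/(5\ell)} .
\]
Now apply It\^o's formula, \eqref{kato}, the symmetry of $\mathcal L_0$ and Taylor's formula. Before $T$, the drift of $Z$ is at most
\[
(C/\ell-3/\eta)Z+CLe^{-L/(5\ell)}.
\]
Therefore
\[
\E[Z(t);T>t]\le e^{-(t-t_0)/\eta}\,\E Z(t_0)+C\eta Le^{-L/(5\ell)}.
\]
If $t_0>0$, the first term is at most $CLe^{-L/\eta}$. If $t_0=0$, then $|y|\ge\Lambda-L$ and $Z(0)=0$. In both cases the right side is smaller than any power of $\Lambda^{-1}$.

As $f\ge1/3$ on $[y-1,y+1]$, Markov's inequality gives $|v_n(t)-t/\Lambda_*^2|\le C\delta t\Lambda^{-2}+\Lambda^{-3}$ for all $n\in\cell_t(y)$, with the required probability.
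\end{proof}

\subsection{Squaring the exponent}\label{sec-square}
Consider the statement
\[
(E_\gamma):\qquad \Delta=O\big((1+t-s)^\gamma\Lambda^{-2+\varepsilon}\big)\quad\text{for all }\Lambda\ge1 .
\]
Lemma \ref{lem-first} gives $(E_{4/5})$. We show that $(E_\gamma)$ implies $(E_{\gamma^2})$ for $0\le\gamma\le4/5$. By iteration, this proves Theorem \ref{th-hom}.

By Lemma \ref{lem-first} we may assume $t\ge8$. Write $X\prec\varphi$, or $X=O_\prec(\varphi)$, for $X=O(\Lambda^\varepsilon\varphi)$. For $0\le u\le t-1$, put
\[
h=t-u,\qquad z_u=y+\ii\pi h,\qquad \varrho_j=h+|x_j(u)-y|,\qquad c=P_t(y-a).
\]
Subtract the constant $c$ from the kernel by setting
\[
W=U-cS=\sum_j\frac{v_j-c}{x_j-z}.
\]
This function satisfies \eqref{spde} with $q_j=v_j-c$. Cellwise,
\begin{equation}\label{vc}
v_j(u)-c\prec
\begin{cases}
(\varrho_j+t^\gamma)\Lambda^{-2},&\varrho_j\le\Lambda/2,\\
\Lambda^{-1}+(1+u)(1+u+|x_j|)^{-2},&\varrho_j>\Lambda/2 .
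\end{cases}
\end{equation}
The first line follows from $(E_\gamma)$, since the space-time gradient of $P_u(x)$ is $O((u+|x|)^{-2})$. The second follows from Lemma \ref{lem-first}. Summing over cells gives
\begin{align*}
\sum_j\frac{|v_j-c|}{\varrho_j^2}&\prec\frac1{\Lambda^{2}}\Big(1+\frac{t^\gamma}h\Big),&
\sum_j\frac{|v_j-c|^2}{\varrho_j^4}&\prec\frac1{\Lambda^{4}}\Big(\frac1h+\frac{t^{2\gamma}}{h^3}+\frac1{1+u}\Big).
\end{align*}
The first sum bounds $W'$ and $hW''$, and the second bounds the bracket. Integrate \eqref{spde} along the characteristic through $(z,u)$, using $\dS=O(1/h)$ and $c=O(t/\Lambda^2)$. We obtain
\begin{equation}\label{West}
W(z,u)-\frac1{a-z-\ii\pi u}+\ii\pi c\prec\frac1{\Lambda^{2}}\Big(1+\frac{t^\gamma}h\Big),\qquad |z-z_u|\le h .
\end{equation}
At $z=z_u$, the imaginary parts of the two explicit terms on the left cancel.

Now let $1\le r\le t-1$, and put $w_j=V_{nj}(t-r,t)$ and $\bar w_j=P_r(x_j(t-r)-y)$. Since $\sum_jw_j=1$, the Chapman--Kolmogorov identity can be written as
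\begin{equation}\label{CK}
v_n(t)-c=\frac1\pi\Im W(z_{t-r},t-r)+\sum_j(w_j-\bar w_j)\big(v_j(t-r)-c\big).
\end{equation}
Each summand is a product of two small factors. Applied on $[t-r,t]$, $(E_\gamma)$ gives $w_j-\bar w_j=O(r^\gamma\varrho_j^{-2+\varepsilon})$ cellwise, uniformly over $n\in\cell_t(y)$. Together with \eqref{vc} and \eqref{West}, this yields
\[
\max_{n\in\cell_t(y)}|v_n(t)-c|\prec\Lambda^{-2}r^\gamma(1+t^\gamma/r).
\]
Choose $r=t^\gamma$. Since $c-P_t(y)=O(\Lambda^{-2})$, we get $(E_{\gamma^2})$. \qed

\section{Fluctuations of the heat kernel}\label{sec-fluct}

\subsection{Expansion with a corrector}
We keep the notation of Section \ref{sec-square}, where we may now take $\gamma=0$. Let $t\ge8$ and $|y|\le t^2$, so that $\prec$ hides a factor $t^\varepsilon$. Abbreviate $P'=P_t'(y-a)$ and $P''=P''_t(y-a)$, and put
\[
\omega=(a-z_0)^{-2}=\partial_tP_t(y-a)+\ii\pi P' .
\]
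For $t/2\le u\le t-1$ and $\varrho=h+|x-y|$, Taylor's formula gives
\begin{equation}\label{taylor}
P_u(x-a)-c+h\omega=P'\cdot(x-\bar z_u)+O\Big(\frac{\varrho^2}{t^2(t+\varrho)}\Big).
\end{equation}
By Theorem \ref{th-hom}, the same holds cellwise with $v_j(u)$ in place of $P_u(x_j-a)$, with an additional error $O_\prec(t^{-2})$.

Define the corrector
\[
\chi_n(y,r)=\sum_j(w_j-\bar w_j)(x_j(t-r)-y)-r\,\Re S(y+\ii\pi r,t-r).
\]
The sum converges absolutely by Lemma \ref{lem-first}. As a principal value, $\sum_j\bar w_j(x_j-y)=r\Re S$. Hence
\begin{equation}\label{chi}
\chi_n(y,r)=\sum_jw_j\,x_j(t-r)-y-2r\,\Re S(y+\ii\pi r,t-r).
\end{equation}
So $\chi_n$ is the recentred mean position of the walk run backwards from $n$. It does not depend on the starting point of $v$. Define also
\begin{align*}
I&=\frac1\pi\Im\big[(t\omega-c)\,\dS(z_0,0)\big],\\
M(u_1,u_2)&=-\frac\sigma\pi\Im\int_{u_1}^{u_2}\sum_j\frac{v_j-c+h\omega}{(x_j-z_u)^2}\,dB_j(u).
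\end{align*}

\begin{lemma}\label{lem-exp}
Let $1\le r\le t^{1/10}$, and let $n$ be any random index with $x_n(t)-y\prec1$. Then
\begin{multline}\label{exp}
v_n(t)=c+\nu tP''+I+P'\chi_n(y,r)+M(0,t-r)\\
+O_\prec\big(t^{-2}(r^{-1}+rt^{-1/5})\big).
\end{multline}
\end{lemma}

\begin{proof}
We expand the two terms of \eqref{CK}. Theorem \ref{th-hom} and Lemma \ref{lem-first} give, cellwise,
\[
w_j-\bar w_j\prec\min(\varrho_j^{-2+\varepsilon},\,r\varrho_j^{-11/5}).
\]
Indeed, for a cell at distance $d$ from $y$ this holds with an extra factor $(1+d)^4$, and \eqref{select} applies.

Insert the real part of \eqref{taylor} at $u=t-r$ into the sum in \eqref{CK}. The error $O_\prec(t^{-2})$ contributes $O_\prec(t^{-2}/r)$, by the first bound on $w_j-\bar w_j$. The Taylor remainder contributes $O_\prec(rt^{-11/5})$, by the second. Moreover, $\sum_j(w_j-\bar w_j)=-\pi^{-1}\Im\dS(z_{t-r},t-r)$. Up to the error in \eqref{exp}, the sum therefore equals
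\begin{equation}\label{second}
P'\chi_n(y,r)+\frac1\pi\Im\big[r\omega\,\dS(z_{t-r},t-r)\big].
\end{equation}

For the first term of \eqref{CK}, Cauchy's formula and \eqref{West} give
\begin{align*}
W'(z_u,u)&=\omega+O_\prec(t^{-2}h^{-1}),\\
W''(z_u,u)&=2(a-z_0)^{-3}+O_\prec(t^{-2}h^{-2}).
\end{align*}
Substitute these in \eqref{spde}. Up to $O_\prec(t^{-2}/r)$, the first term is
\begin{multline}\label{first}
\nu(t-r)P''+\frac1\pi\Im\Big[-c\,\dS(z_0,0)+\omega\int_0^{t-r}\dS(z_u,u)\,du\\
-\sigma\int_0^{t-r}\sum_j\frac{(v_j-c)\,dB_j}{(x_j-z_u)^2}\Big].
\end{multline}
Finally, \eqref{linS} and integration by parts give
\begin{multline*}
\int_0^{t-r}\dS(z_u,u)\,du+r\,\dS(z_{t-r},t-r)\\
=t\,\dS(z_0,0)-\sigma\int_0^{t-r}\sum_j\frac{h\,dB_j}{(x_j-z_u)^2}+O(1/r).
\end{multline*}
Adding \eqref{second} and \eqref{first} proves \eqref{exp}.
\end{proof}

\subsection{Identification of the corrector}\label{sec-corr}
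The error in \eqref{exp} is small only if $r$ is at least a power of $t$. So the corrector carries a positive fraction of the variance, and we must identify it. Put
\begin{align*}
Q_h(x)&=-\frac1\pi\Im\frac{x+\ii\pi h}{(x-\ii\pi h)^2}=-P_h(x)-2h\,\partial_hP_h(x),\\
\Gamma_y(r_1,r_2)&=\sigma\int_{t-r_2}^{t-r_1}\sum_jQ_{t-u}(x_j-y)\,dB_j .
\end{align*}
Dividing \eqref{taylor} by $(x_j-z_u)^2$ and applying BDG gives, for $1\le r_1\le r_2\le t/2$,
\begin{equation}\label{MQ}
M(t-r_2,t-r_1)=P'\,\Gamma_y(r_1,r_2)+O_\prec\big(t^{-2}(r_1^{-1}+(r_2/t)^{1/2})\big).
\end{equation}

\begin{lemma}\label{lem-corr}
Uniformly in $y\in\R$ and $1\le r\le t^{1/10}$,
\[
\max_{n\in\cell_t(y)}|\chi_n(y,r)-\Gamma_y(1,r)|=O(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem-first}, both terms are $O(r)$. This settles the case $r\le2$.

For $r>2$ we use an auxiliary solution. Put $T=r^{10}$, and start the kernel at time $t-T$ from a particle $a\in[y+T,y+2T]$. By Lemma \ref{lem-rig}(c), such a particle exists outside an event of probability $C_mT^{-m}$, whose contribution is negligible. Taking a maximum over the $O(T)$ possible cells preserves bounds of the form $\prec$, which now hide only a factor $T^\varepsilon$.

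Apply \eqref{exp} to this solution with the two values $r$ and $\sqrt r$, subtract, and use \eqref{MQ}. Since $|P_T'(y-a)|$ is of order $T^{-2}$, we may divide by it. This gives
\[
\max_{n\in\cell_t(y)}\big|\chi_n(y,r)-\chi_n(y,\sqrt r)-\Gamma_y(\sqrt r,r)\big|=O(T^\varepsilon r^{-1/2})=O(r^{-1/4}).
\]
Iterate $r\mapsto\sqrt r$ until $r\le2$. The sum of the errors is bounded.
\end{proof}

A first consequence is the Lipschitz estimate.

\begin{theorem}\label{th-lip}
Under Hypothesis \ref{hyp}, uniformly in $0\le s<t$ and $y\in\R$,
\[
\max_{n,n'\in\cell_t(y)}\sum_k|V_{nk}(s,t)-V_{n'k}(s,t)|=O\Big(\frac1{t-s}\Big).
\]
\end{theorem}

\begin{proof}
We may take $s=0$ and $t\ge8$. Consider the starting cell at $x$. If $|x-y|\le t^{1+1/22}$, apply Lemmas \ref{lem-exp} and \ref{lem-corr} with $r=t^{1/10}$. Only the corrector and the error depend on $n$, so the cell contributes $O(|P_t'(y-x)|+t^{-2-1/11})$. Any other cell contributes $O(|x-y|^{-2+\varepsilon})$, by Theorem \ref{th-hom}. Both sums are $O(1/t)$.
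\end{proof}

\subsection{The Gaussian expansion}
We return to $v_n(t)=V_{n0}(0,t)$. With $\zeta=n+\ii\pi t$, define
\begin{align*}
K_{t,n}(u,x)&=-\frac1\pi\Im\frac{P_u(x)-P_t(n)+(t-u)\zeta^{-2}}{(x-\zeta+\ii\pi u)^2},\\
\G_t(n)&=\sigma\int_1^{t-1}\sum_{j\in\Z}K_{t,n}(u,j)\,dB_j(u),\\
I_t(n)&=\frac1\pi\Im\big[(t\zeta^{-2}-P_t(n))\,\dS(\zeta,0)\big].
\end{align*}
The integrand of $\G_t(n)$ is deterministic, so $\G$ is a Gaussian field independent of the initial configuration. The term $I_t(n)$ depends only on the initial configuration. It is $O(t^{-2})$ in general, and exponentially small for the lattice.

\begin{theorem}\label{th-main}
Under Hypothesis \ref{hyp}, for all $t\ge8$ and $|n|\le t^2$,
\[
v_n(t)=P_t(x_n(t))+\Big(\frac1\beta-\frac12\Big)tP_t''(n)+I_t(n)+\G_t(n)+R_t(n),
\]
where, for all $p<\infty$ and $\varepsilon>0$,
\[
\|R_t(n)\|_p\le C_{p,\varepsilon}\big(|P_t'(n)|(\log t)^\varepsilon+t^{-2-1/11}\big).
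\]
\end{theorem}

\begin{proof}
Put $r=t^{1/10}$ and $\ell=\log t$. Call a term \emph{negligible} if it is $O(t^{-2-1/11})$. By Lemma \ref{lem-rig}(d), $x_n(t)-n=O(\ell)$. So \eqref{exp} holds with $a=0$, $y=n$ and a negligible error. It remains to treat the corrector and the martingale.

\emph{The corrector.} Let $\varphi_h$ be $P_h$ or $Q_h$, with $1\le h\le t+1$. Then
\[
|\varphi_h(x+d)-\varphi_h(x)|\le C(1+|d|)^3(h+|x|)^{-2}.
\]
Lemma \ref{lem-rig}(d) and the bound on the cardinality of cells give, for $u\le t$,
\begin{equation}\label{replace}
\sum_j|\varphi_h(x_j(u)-y)-\varphi_h(j-n)|^2=O\big(\min\{h^{-1},(\ell+|y-n|)^6h^{-3}\}\big).
\end{equation}
The integral of this bound over $h$ is $O(\log(\ell+|y-n|))$. Thus $\Gamma_y(1,r)$ differs by $O((\ell+|y-n|)^\varepsilon)$ from
\[
\tilde\Gamma=\sigma\int_{t-r}^{t-1}\sum_jQ_{t-u}(j-n)\,dB_j .
\]
Let $Y=\lfloor x_n(t)\rfloor$. Lemma \ref{lem-corr} and \eqref{select} give $\chi_n(Y,r)=\tilde\Gamma+O(\ell^\varepsilon)$. By \eqref{chi} and Lemma \ref{lem-rig}(b), $\chi_n(n,r)-\chi_n(Y,r)=Y-n+O_\prec(1/r)$. Hence, up to negligible terms,
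\[
c+P'\chi_n(n,r)=P_t(x_n(t))+P'\tilde\Gamma+O(|P'|\ell^\varepsilon).
\]
By \eqref{taylor}, $P'\tilde\Gamma$ differs by $O(t^{-2}(r/t)^{1/2})$ from the part of $\G_t(n)$ over $[t-r,t-1]$.

\emph{The martingale.} Put $\varrho=h+|j-n|$, $\varrho_0=1+u+|j|$ and
\[
e_j=v_j(u)-P_u(j)\mathbf 1_{u\ge1}.
\]
Theorem \ref{th-hom} and \eqref{select} give $e_j=O(\varrho_0^{-2+\varepsilon})$. We make three changes in $M(0,t-r)$.

First, replace $x_j$ by $j$ in the denominators. The numerator is $O_\prec(\varrho/t^2)$ for $\varrho\le t/2$, and $O(\varrho_0^{-1}+t^{-1})$ otherwise. The reciprocal of the denominator changes by $O(\varrho^{-3})$, up to powers of $\log(t+|j|)$. So the error has bracket $O_\prec(t^{-4}r^{-2})$, and it is negligible.

Second, delete the term $-c+h\omega$ from the numerator for $u\le1$. The error has bracket $O(t^{-5})$.

Third, delete $e_j$ from the numerator. The difference $(j-z_u)^{-2}-\omega$ is $O(\varrho_0t^{-3})$ for $\varrho_0\le t/2$, and $O(\varrho^{-2}+t^{-2})$ otherwise. Its product with $e_j$ has bracket $O_\prec(t^{-4}r^{-2})$. Up to a negligible term, the deleted part is therefore
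\[
-\frac\sigma\pi\Im\omega\int_0^{t-r}\sum_je_j\,dB_j=O(|P'|),
\]
because $\Im\omega=\pi P'$ and $\int_0^\infty(1+u)^{-3+2\varepsilon}du<\infty$.

What is left of $M(0,t-r)$ is the part of $\G_t(n)$ over $[1,t-r]$.
\end{proof}

\subsection{Limit laws}

\begin{theorem}\label{th-clt}
Assume Hypothesis \ref{hyp}, and let $t\to\infty$.

\emph{(a)} Let $n_1,\dots,n_m$ be integers depending on $t$ such that
\[
\frac{n_l}t\to\xi_l\in\R\setminus\{0\},\qquad \frac{\log(1+|n_l-n_{l'}|)}{\log t}\to\theta_{ll'} .
\]
Then the variables
\[
\pi\sqrt{\frac\beta{\log t}}\;\frac{v_{n_l}(t)-P_t(x_{n_l}(t))}{P_t'(n_l)},\qquad l=1,\dots,m,
\]
converge in law to a centred Gaussian vector with covariance $2-\theta_{ll'}$. For the lattice, the same holds with $P_t(n_l)$ in place of $P_t(x_{n_l}(t))$ and with covariance $3-2\theta_{ll'}$.

\emph{(b)} On the diagonal,
\[
\frac1{v_0(t)}-t\big(\Im S(\ii\pi t,0)\big)^2\Longrightarrow\mathcal N\Big(\frac2\beta-1,\frac1\beta\Big).
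\]
For the lattice, the subtracted term is $\pi^2t+o(1)$.
\end{theorem}

\begin{proof}
(a) For $1\le u\le t-1$, the sequence
\[
K_{t,n}(u,j)-P_t'(n)\big(Q_{t-u}(j-n)-P_u(j)\big),\qquad j\in\Z,
\]
has $\ell^2$ norm $O(t^{-5/2})$. For $u\ge t/2$ this follows from \eqref{taylor}. For $u\le t/2$ it follows from the bounds on $(j-z_u)^{-2}-\omega$ used above. Theorem \ref{th-main} therefore gives, for $n=n_l$,
\[
\frac{v_n(t)-P_t(x_n(t))}{P_t'(n)}=\sigma\int_1^{t-1}\sum_j\big(Q_{t-u}(j-n)-P_u(j)\big)dB_j+O((\log t)^\varepsilon).
\]
For the lattice, $\Theta(\cdot,0)$ is bounded. Since $x_n(t)-n=D(x_n(t),t)+\frac12$, the estimates \eqref{linD}, \eqref{replace} and \eqref{select} give
\[
x_n(t)-n=\sigma\int_1^{t-1}\sum_jP_{t-u}(j-n)\,dB_j+O((\log t)^\varepsilon).
\]
By Appendix \ref{app-int}, the three Wiener integrals with kernels $P_u$, $Q_{t-u}$ and $P_{t-u}$ have bounded mutual covariances. The first does not depend on $n$ and has variance $(\beta\pi^2)^{-1}\log t+O(1)$. Each of the other two has covariance
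\[
\frac1{\beta\pi^2}\log\frac{t}{1+|n-n'|}+O(1).
\]
This proves (a).

(b) Here $P_t'(0)=0$ and $P_t(x_0(t))=(\pi^2t)^{-1}+O_\prec(t^{-3})$. Theorem \ref{th-main} reads
\[
\pi^4t^2\Big(v_0(t)-\frac1{\pi^2t}\Big)=-2\nu-2\pi t\,\Im\dS(\ii\pi t,0)+\pi^4t^2\G_t(0)+O(t^{-1/11}).
\]
By Appendix \ref{app-int}, the variance of $\pi^4t^2\G_t(0)$ tends to $1/\beta$. In particular the right side is $O(1)$, so the left side equals $\pi^2t-1/v_0(t)+o(1)$ in probability. Finally,
\[
t\big(\Im S(\ii\pi t,0)\big)^2=\pi^2t+2\pi t\,\Im\dS(\ii\pi t,0)+O(1/t).\qedhere
\]
\end{proof}

The factor $3$ for the lattice thus has three equal sources. They are the corrector at the starting point, the corrector at the end point, and the displacement of the target particle.

\subsection{The mean heat kernel}

\begin{theorem}\label{th-mean}
Assume Hypothesis \ref{hyp}. Suppose also that the law of the initial gap sequence is invariant under shifts and reflection of the indices, as it is for the lattice and for the Palm $\mathrm{Sine}_\beta$ process. Then, for $t\ge8$ and $|n|\le t^2$,
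\[
\Big|\E v_n(t)-P_t(n)-\Big(\frac1\beta-\frac12\Big)tP_t''(n)\Big|\le Ct^{-2-1/11}.
\]
\end{theorem}

\begin{proof}
Take expectations in \eqref{exp}, with $a=0$, $y=n$ and $r=t^{1/10}$. The martingale has mean zero. By \eqref{chi},
\[
\chi_n(n,r)=\chi_n(x_n(t),r)+\big(x_n(t)-x_n(0)\big)+\big(x_n(0)-n\big)+O_\prec(1/r).
\]
By the ergodic theorem, the averages of the squared initial gaps are bounded. So Tsai's uniqueness theorem applies, and the whole process inherits the symmetries of the initial law. The laws of the first two terms then do not depend on $n$. For $n=0$, both change sign under reflection, so both have mean zero. The third term has mean zero because the gaps have mean one.

It remains to bound $\E I_t(n)$. By stationarity and Lemma \ref{lem-rig}(b), for $0\le m\le t^2$,
\[
\E\,\dS(\zeta,0)=\E\,\dS(\zeta+x_m(0),0)=\E\int_m^{m+1}\dS(\zeta+x,0)\,dx+O(t^{-2+\varepsilon}).
\]
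Average over $m$ and use Lemma \ref{lem-rig}(c). This gives $\E\,\dS(\zeta,0)=O(t^{-2+\varepsilon})$, and hence $\E I_t(n)=O(t^{-3+\varepsilon})$.
\end{proof}

The frozen lattice of \cite{ABB} has Fourier symbol $e^{-t(\pi|\kappa|-\kappa^2/2)}$ on $[-\pi,\pi]$. This agrees with Theorem \ref{th-mean} at the formal value $\beta=\infty$. For finite $\beta$, freezing the particles gives the right leading term but the wrong correction. At $\beta=2$ the correction vanishes.

\section{Conclusion}\label{sec-concl}

At the scale of one spacing, the rates in \eqref{heat} are unbounded and far from those of the lattice. Nevertheless, the leading fluctuation of the heat kernel is an explicit linear functional of the noise and of the initial density. Up to negligible terms, the microscopic structure enters only through a random shift of the Cauchy profile, of size at most $(\log t)^\varepsilon$.

Three questions remain open. We have not treated finite matrices with $N\tau\to\infty$ at a prescribed speed, where the variation of the density and the spectral edges must be controlled. We have no exact formula for the mean kernel at finite time. Finally, for $\beta<1$ the particles collide, and the kernel must be defined differently.

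\appendix

\section{Proof of the evolution equations}\label{app-eq}

\subsection*{Proof of Lemma \ref{lem-eq}}
Let $0\le q\le1$ be an adapted solution of the equation in \eqref{heat}, and let $f\in C_c^2(\R)$. Square brackets denote divided differences. It\^o's formula and the symmetry of the rates give
\begin{multline}\label{weak}
d\sum_iq_if(x_i)=\sum_iq_i\Big(\nu f''(x_i)+\sum_jf[x_i,x_i,x_j]\Big)du\\
+\sigma\sum_iq_if'(x_i)\,dB_i ,
\end{multline}
where the inner sum includes $j=i$.

Let $\phi_R=\phi(\cdot/R)$, where $\phi$ is smooth, even, compactly supported and equal to $1$ near $0$. By \eqref{growth}, with a random constant that is locally uniform in time,
\[
\Big|\sum_j\phi_R[x,x,x_j]\Big|\le\frac{CR}{R^2+x^2},\qquad\Big|\sum_j\phi_R[x,x_j]\Big|\le C .
\]
The second sum tends to $0$ as $R\to\infty$, for fixed $x$. Taking $f=\phi_R$ and $q=V_{\cdot k}$ in \eqref{weak}, and letting $R\to\infty$, shows that $\sum_nV_{nk}=1$.

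Next take $f(x)=\phi_R(x)/(x-z)$. The Leibniz rule gives
\[
f[x,x,x_j]=\frac{\phi_R[x,x,x_j]}{x-z}-\frac{\phi_R[x,x_j]}{(x-z)^2}+\frac{\phi_R(x_j)}{(x-z)^2(x_j-z)} .
\]
By dominated convergence, only the last term survives in \eqref{weak} as $R\to\infty$. So at fixed $z$, the function $F=\sum_jq_j/(x_j-z)$ has drift $SF'+\nu F''$ and the martingale part displayed in \eqref{spde}. This holds for $q=V_{\cdot k}$ and for $q=1$. For a general $q$ it holds for the imaginary part. Moving $z$ along a characteristic gives \eqref{spde}.

Finally, $q_n=1-\sum_kV_{nk}$ is a solution with values in $[0,1]$ and zero initial data. At $z=\ii$, the drift of $\Im F\ge0$ is at most $(|S|+1)\Im F$. So $e^{-\int(|S|+1)}\Im F$ is a nonnegative local supermartingale started at $0$. Hence $q=0$. \qed

\subsection*{The equation for $\Theta$}
The increments of $\pi\Theta(z,\cdot)$ are the sums over $j$ of the increments of $f(x_j)$, where $f'(x)=\Im(x-z)^{-1}$. Multiply $f'$ by $\phi_R$, and symmetrize the drift as
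\[
\frac12\sum_{i,j}f'[x_i,x_j]+\nu\sum_if''(x_i).
\]
The Leibniz rule and the bounds above show that this tends to $-\Im(\frac12S^2+\nu S')$ as $R\to\infty$. Integration by parts gives
\begin{equation}\label{SD}
\dS(z,t)=-\int\frac{D(x,t)}{(x-z)^{2}}\,dx,
\end{equation}
and hence $\pi\partial_{\Im z}\Theta=-\Re\dS$. Along a characteristic the terms linear in $\dS$ cancel, and
\begin{equation}\label{theta}
\pi\,d\big[\Theta(z_u,u)\big]=-\Im\Big(\frac12(\dS)^2+\nu S'\Big)du+\sigma\sum_j\Im\frac{dB_j}{x_j-z_u}.
\end{equation}

\section{Proof of the rigidity estimates}\label{app-rig}

We prove the four parts of Lemma \ref{lem-rig}.

(a) We may take $\eta$ large. The set $\mathcal D$ is stable under moving $z$ upwards and under following characteristics backwards. By \eqref{growth} and \eqref{SD}, almost surely $|\dS|\le C(\Im z)^{-3/4}$ on $\mathcal D$, with a random $C$. So the desired bound can fail only on a compact part of $\mathcal D$. Let $T$ be the first time $s$ at which $|\dS(z,s)|\ge(\Im z)^{-1/2}$ for some $(z,s)\in\mathcal D$.

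Before $T$, at height $H=\Im z$, we have $|S''|\le2\Im S/H^2\le C/H^2$. Taylor's formula with a vertical step $H^{3/4}$ gives $|S'|\le CH^{-5/4}$. So the drift in \eqref{spde} integrates to at most $CH^{-3/4}$. The stopped martingale part at $(z,s)$ is $-\mathcal M(z+\ii\pi s,s)$, where
\[
\mathcal M(w,s)=\sigma\int_0^{s\wedge T}\sum_j\frac{dB_j}{(x_j-w+\ii\pi u)^2}.
\]

Cover the part of $\mathcal D$ with $H\le\Im z\le2H$ by a bounded number of pieces of diameter $H/100$. In each piece choose a point $(z_1,s_1)$ with maximal time, and put $w_1=z_1+\ii\pi s_1$. On the piece, $|w-w_1|\le H/4$. For $|w-w_1|\le H/2$, the bracket of $\mathcal M(w,\cdot)$ up to time $s_1$ is at most $C/H^2$. This follows from $\sum_j|x_j-z|^{-4}\le\Im S(z)/(\Im z)^3$, applied along the characteristic from $w_1$.

By Cauchy's formula and BDG, the supremum of $|\mathcal M|$ over the piece is $O(1/H)$. By Hypothesis \ref{hyp}, so is the supremum of $|\dS(w,0)|$. Apply Markov's inequality and sum over dyadic $H\ge\eta$. Outside an event of probability $C_m\eta^{-m}$, all these suprema are at most $H^{-3/4}$. Then $|\dS|\le C(\Im z)^{-3/4}$ up to time $T$, and so $T$ does not occur.

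(b) For $H\ge\eta$, the bound $|S'|\le\Im S/\Im z$ and the monotonicity of $\Im z\,\Im S$ in $\Im z$ give
\[
|S(y+\ii\eta)|\le C(H/\eta)\,|S(y+\ii H)| .
\]
Applying (a) at all dyadic heights $H\ge\eta$ therefore gives $\dS=O(\eta^{-1/2})$. Cauchy's formula gives the corresponding bounds for the derivatives. The drift in \eqref{spde} is then $O(H^{-2})$ at height $H$, and the martingale is $O(1/\eta)$. Hence $\dS=O(1/\eta)$. With this improved bound the drift is $O(H^{-3})$, which proves \eqref{linS}.

(c) For the integral, move the contour up to height $\eta+|J|$ and use (b). Next, $\#\cell_t(y)\le2\Im S(y+\ii)=O(1)$. The number of particles in $J$ differs from $\pi^{-1}\int_J\Im S(x+\ii)\,dx$ by at most
\[
C\sum_j\min\{(1+d_j)^{-1},\,|J|d_j^{-2}\},
\]
where $d_j$ is the distance from $x_j$ to $\partial J$. This sum is $O(\log(2+|J|))$.

(d) By (c), $D(x,t)-D(y,t)=O(\log(2+|x-y|))$. Hence $D(y,t)=\Theta(y+\ii\pi,t)+O(1)$. By (b), the drift in \eqref{theta} integrates to $O(1)$. This gives \eqref{linD}.

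Since $x_0(0)=0$, it follows that $D(y,t)=O(\log(2+t+|y|))$. If $|x_n(t)-n|>\lambda$, then $|D(n+\lambda,t)|\ge\lambda$ or $|D(n-\lambda,t)|\ge\lambda$. Markov's inequality concludes the proof. \qed

\section{Covariance integrals}\label{app-int}

\subsection*{Off the diagonal}
The Fourier transforms of $P_h$ and $Q_h$ are $e^{-\pi h|\kappa|}$ and $(2\pi h|\kappa|-1)e^{-\pi h|\kappa|}$. With $s=2h$, this gives
\[
P_h*P_h=P_s,\qquad P_h*Q_h=-\partial_s(sP_s),\qquad Q_h*Q_h=P_s+\partial_s(s^2\partial_sP_s).
\]
The corresponding sums over $\Z$ differ from these convolutions by $O(h^{-2})$. The functions $sP_s$ and $s^2\partial_sP_s$ are bounded, and for $|d|\le Ct$,
\[
\sigma^2\int_1^{t-1}P_{2h}(d)\,dh=\frac1{\beta\pi^2}\log\frac t{1+|d|}+O(1).
\]
Also $|Q_h|\le3P_h$ and $\sum_jP_u(j)P_{t-u}(j-n)=O(1/t)$. These facts give all the covariances used in Theorem \ref{th-clt}(a).

\subsection*{On the diagonal}
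For $u+h=1$,
\[
t^3K_{t,0}(tu,\pi tX)=-\frac1{\pi^5}\Big(\frac u{X^2+u^2}-1-h\Big)\frac{2Xh}{(X^2+h^2)^2}.
\]
This function is bounded by $C/(1+|X|)$. By convergence of Riemann sums,
\[
\operatorname{Var}\big(\pi^4t^2\G_t(0)\big)\longrightarrow\frac{\sigma^2}\pi\int_0^1\!dh\int\Big(\frac u{X^2+u^2}-1-h\Big)^2g(X)\,dX,
\]
where $g(X)=4X^2h^2(X^2+h^2)^{-4}$. We have $\int g=\pi/(4h^3)$.

For arbitrary $u,h>0$, start from
\[
\int\frac{X^2\,dX}{(X^2+u^2)(X^2+h^2)}=\frac\pi{u+h}
\]
and differentiate three times in $h^2$. With $s=u+h$, this gives
\[
\int\frac{g(X)\,dX}{X^2+u^2}=\frac\pi{4h^3}\Big(\frac1{s^2}+\frac{2h}{s^3}+\frac{2h^2}{s^4}\Big).
\]
One further derivative in $u^2$ gives the integral against $(X^2+u^2)^{-2}$. At $s=1$, the inner integral therefore equals
\[
\frac\pi{4h^3}\Big[(1-h)(1+3h+4h^2)-2(1-h^2)(1+2h+2h^2)+(1+h)^2\Big]=\pi h .
\]
The limiting variance is $\sigma^2/2=1/\beta$.

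\section{The \texorpdfstring{$\mathrm{Sine}_\beta$}{Sine-beta} initial condition}\label{app-sine}

Bourgade, Mody and Pain \cite{BMP} proved that the empirical Stieltjes transform of the Gaussian $\beta$-ensemble differs from that of the semicircle law by at most $C_p/(N\Im z)$ in $L^p$. This holds for all $z$ with $\Im z>0$ in a fixed neighbourhood of a bulk point. Rescaled to unit density, the ensemble converges to $\mathrm{Sine}_\beta$ \cite{VV}.

Apply Cauchy's formula and the argument of Lemma \ref{lem-rig}(c) to the finite ensemble, and pass to the limit by Fatou's lemma. The tails of $\sum_j(x_j-z)^{-2}$ are controlled by the uniform bound on $\E\,\Im S(\ii R)$, $R\ge1$. We find that $\mathrm{Sine}_\beta$ satisfies $S'(z)=O((\Im z)^{-2})$ and the counting bound in Lemma \ref{lem-rig}(c).

The counting bound and \eqref{SD} give $S(z+\ii R)\to\ii\pi$ as $R\to\infty$. Integrating $S'$ then gives $\dS(z)=O(1/\Im z)$. Under the Palm measure, Campbell's formula gives
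\[
\E^0|\dS(z)|^p=\E\sum_{x_j\in[0,1]}|\dS(z+x_j)|^p .
\]
The right side is $O((\Im z)^{-p})$, by H\"older's inequality and the bound on $S'$. The counting bound transfers to the Palm measure in the same way, and it gives $x_k-k=O(\log(2+|k|))$ as in Appendix \ref{app-rig}. This verifies Hypothesis \ref{hyp}.

\end{document}
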